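# Fiat-Denominated Loans with Arbitrarily Small Collateral Custody at All Exchange Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubáček, Václavek and Yeo gave protocols for fiat loans backed by Bitcoin in which an honest arbiter sees the price and relays the fiat. Their oracle-free protocol hands the arbiter few coins, but its equilibrium is honest only while the price stays close to its initial value. We remove this restriction with a contract that burns coins off the equilibrium path. For selfish parties and arbitrarily small custody of coins, every subgame perfect equilibrium leads to honest play, at all prices and without a martingale or risk-neutrality assumption.

We then consider parties who would pay up to $\lambda<1$ coins to destroy one coin of their opponent. Suppose that the lender's share lies in an interval of width $W$, that both parties have enough coins outside this interval, and that they make $k$ rounds of public sequential moves. We prove that the optimal custody is exactly $W/N_k$, where $N_k$ is a Chebyshev polynomial in $1/\lambda$ that grows exponentially in $k$. At this custody, our scheme also minimizes the loss that a malicious party can cause, up to an arbitrarily small error. That loss is small if the price moves little per period and the contract is renewed.

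**Keywords:** Blockchains, Loans, Mechanism design, Subgame perfect equilibrium, Spite

## 1 Introduction

A loan paid out in fiat and secured by Bitcoin depends on two facts that the blockchain cannot see: the exchange rate, and whether the debt was repaid. The *Borrower* and the *Lender* know both, and so does the *Arbiter* who sets up the loan. We ask how many coins the arbiter must control for this knowledge to be enforced.

*Current approaches to limited custody.* A custodian controls all the collateral. So, in effect, does an oracle whose signature decides who receives it. Hubáček, Václavek and Yeo [9] began the formal study of protocols that limit this control, and gave two for fluctuating rates.

- **With an oracle ($\Pi_2$).** Honest play is a subgame perfect equilibrium (SPE) if the cost $\delta$ of a failed deal exceeds the principal [9, Theorem 7]. The contract queries a price oracle, and the arbiter holds all appreciation of the collateral.
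- **Without an oracle ($\Pi_3$).** The arbiter receives at most $2\epsilon$ coins. An SPE is found for non-myopic, risk-neutral parties and martingale prices [9, Theorem 13]. If the price rises from $p_0$ to $p_0/(1-\epsilon p_0)$ or more, the lender in this SPE refuses to release the collateral after repayment.

### 1.1 Small Custody under Large Price Moves

As $\epsilon$ shrinks, so does the range of prices at which $\Pi_3$ works as a loan. It is argued informally in [9, Section 4.2] that honesty at high prices requires substantial control by the arbiter. We show that this is right for contracts that never burn coins, and that burning removes the requirement.

Burning has its own weakness, since a party might accept a small loss to cause a large one. We therefore also determine the custody needed against such parties.

### 1.2 Our Protocols

We keep the honest arbiter of [9] and continue the numbering of protocols from that paper.

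The basic protocol $\Pi_4$ has no oracle and custody $2\epsilon$, for arbitrarily small $\epsilon>0$. Theorem 1 shows that, for selfish parties, it has an honest SPE and every SPE leads to honest play. Prices follow an arbitrary finite tree, and beliefs and risk attitudes are arbitrary. The only condition on time preferences is that the lender does not care when it receives nothing. Under the assumptions of [9, Theorem 13], it suffices that $\delta$ covers the lender's expected shortfall (Corollary 2).

Next we allow spite up to a level $\lambda\in(0,1)$. Define

$$N_k=\frac{\cosh((k-\frac12)\theta)}{\cosh(\theta/2)},\qquad\text{where }\cosh\theta=\frac1\lambda .$$

Theorem 4 divides the collateral in $k$ rounds with custody arbitrarily close to $W/N_k$ and a unique SPE. Here $W$ is the width of the interval of possible shares, and each party needs a margin of coins outside that interval. Theorem 5 shows that no $k$-round scheme with public sequential moves has smaller custody. It also shows that our margins and worst-case losses are optimal at this custody. For $\lambda=1/2$ and $k=1,\dots,7$, the divisor $N_k$ equals $1,3,11,41,153,571,2131$.

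Finally, we build two loan protocols on this scheme. Protocol $\Pi_5$ handles arbitrary prices and asks the lender for a bond (Theorem 6). Protocol $\Pi_6$ assumes bounded price moves per period, needs no bond, and limits an honest party's loss against any opponent (Theorem 7).

One guarantee of $\Pi_3$ is lost in $\Pi_4$. In $\Pi_3$ each party can always leave with almost half the coins, whereas in $\Pi_4$ a malicious party can destroy almost all of its opponent's share. Theorem 5 shows that this is the unavoidable cost of small custody at arbitrary prices.

### 1.3 Related Work

The closest work is [9], from which we take the setting, the creation of the contract and the escrow of the repayment. Other designs for Bitcoin-backed loans lend an asset on another blockchain [2, 12] or rely on an oracle [3]. Schwartzbach [14] analyses escrow with a fallible arbiter who decides the whole disputed payment.

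Extracting commonly known information through challenges and off-path fines is due to Moore and Repullo [11], and $\Pi_4$ applies their idea. Chains of reports anchored by a small incentive go back to Abreu and Matsushima [1] and, in sequential form, to Glazer and Perry [8]. Gans [7] and Matsushima and Noda [10] brought implementation theory to smart contracts. Fehr, Powell and Wilkening [5] found in experiments that retaliation undermines challenge mechanisms, which motivates our study of spite. The linear model of spite is standard; see Fiat et al. [6]. Re-signing a contract as the price moves, as $\Pi_6$ does, is the idea behind the Rainbow Network [13] and Stable Channels [4].

To our knowledge, the exact trade-off between custody, rounds and spite is new.

### 1.4 Glossary

- **Call:** A move that ends the loan before maturity.
- **Premature call:** A call by the lender that the loan terms do not allow. The contract cannot recognize it.
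- **Share:** The number of coins that the loan terms assign to a party.
- **Custody:** The largest number of coins that the contract pays to the arbiter in any execution.
- **Exposure:** The most that an honest party can lose from its share, over all behaviours of its opponent.

## 2 Model

*Notation.* Time runs in periods $t=0,\dots,T$. One coin costs $p_t>0$ in fiat, and $r_t=1/p_t$. The principal is $1$ and the collateral is $y=2r_0$ coins. We write $-i$ for the opponent of party $i\in\{L,B\}$.

*Loan setting and assumptions.* Nature draws the prices from an arbitrary finite tree, on which each party may have its own transition probabilities. The parties and the arbiter observe all prices and moves. The loan ends with a *closing phase*, during which both parties are online. As in [9], this phase is evaluated at a single price, and we ignore interest and fees. A missed deadline counts as a fixed default move.

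*Threat model.* The arbiter is honest and handles fiat transfers, as in [9]. Custody refers to coins only. The contract has no oracle and takes no input from the arbiter during the closing phase. It may burn coins. The parties cannot make side payments or rewrite the contract.

*Utilities and solution concept.* Suppose that the loan closes at price $p$ after a history $h$ of prices and calls. The *proceeds* $V_i$ of party $i$ are $p$ times the coins it ends with, plus the net fiat it receives in the closing phase. The party maximizes the expectation of

$$U_i(h,\;V_i-\mu_iV_{-i}),$$

where $U_i(h,\cdot)$ is strictly increasing. The party is *selfish* if $\mu_i=0$ and *$\lambda$-spiteful* if $0\le\mu_i\le\lambda$. If no loan is made, both parties get utility $-\delta$. A strategy profile is an SPE if no party gains by deviating after any history.

By the *standard assumptions* we mean those behind [9, Theorem 13]: $U_i(h,x)=x-1$, and the parties share probabilities under which $p_t$ is a martingale. We use them only where we say so.

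## 3 Basic Protocol for Selfish Parties

In $\Pi_4$ the lender names its own share, and the borrower may object. An objection wipes out the lender's claim but barely changes the borrower's payout. A few coins in the arbiter's hands are therefore enough to decide whether the borrower objects.

### 3.1 Protocol Details

Fix $\epsilon\in(0,y)$ and a penalty rate $\varphi\in(0,1)$, and put $W=y-\epsilon$. The loan terms name a set $R$ of price histories at which the lender may call, for instance those with $r_t\ge0.9W$.

**Contract creation.** The lender sends the principal to the arbiter, and the borrower locks $y$ coins. The arbiter pays the borrower if the contract is correct and refunds the lender otherwise.

**Loan term.** In each period $1\le t<T$, the price is revealed, and then the lender and the borrower in turn may call. A call by the lender outside $R$ is premature. The closing phase starts at the first call, or in period $T$.

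**Closing.** Let $p$ be the current price and $r=1/p$.

1. If there was no premature call and $r<W$, the borrower may deposit $1$ with the arbiter. Any other payment is returned and ignored. The lender's share is then

$$c=\begin{cases}0&\text{after a premature call,}\\ (1-\varphi)r&\text{after a deposit,}\\ \min\{(1+\varphi)r,\,W\}&\text{otherwise.}\end{cases}\tag{1}$$

2. The lender submits a claim $z\in[0,W]$. The claim $z=0$ *opens* the contract: the borrower receives all $y$ coins, and the arbiter forwards any deposit to the lender.
3. If $z>0$, the arbiter returns any deposit, and the borrower accepts or objects.
   - On acceptance, the contract pays $z$ to the lender and $y-z$ to the borrower.
   - On objection, let $g=\min\{z,\epsilon\}$. The contract pays nothing to the lender, $y-z-g$ to the borrower and $2g$ to the arbiter, and it burns $z-g$. The arbiter gives its $2g$ coins to the borrower if $z>c$, and to the lender otherwise.

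All these amounts are nonnegative, and the contract never needs to know $c$.

### 3.2 Protocol Security

*Game tree and honest strategy.* Let $\Gamma_4$ be the game that follows contract creation. A profile is *honest* if:

- the lender never calls prematurely;
- the borrower deposits whenever step 1 allows it;
- the lender opens after a deposit and otherwise claims $c$;
- the borrower objects exactly when $z>c$.

Each party remains free to decide when to make a permitted call. The next two statements are proved in Appendix A.

**Theorem 1.** *Suppose that both parties are selfish and that $U_L(h,0)$ does not depend on $h$. For every price tree and all beliefs, $\Gamma_4$ has an honest SPE. In every SPE, the lender never calls prematurely, and every closing phase not caused by a premature call is played honestly, with proceeds*

$$V_L=\min\{1,Wp\},\qquad V_B=yp-V_L .$$

*The custody is at most $2\epsilon$. On the equilibrium path, no coin is burned or paid to the arbiter.*

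So however far the price rises, the borrower repays in fiat and recovers every coin. The next statement includes the decision to enter the loan.

**Corollary 2.** *Let the parties be selfish and the standard assumptions hold. Let $\tau$ be the first period $t\ge1$ whose history lies in $R$, or $T$ if there is none. Suppose that $\delta\ge\mathbb E[\max\{0,1-Wp_\tau\}]$. Then it is an SPE of the whole game to make the loan and play honestly, with the lender calling whenever permitted and the borrower never calling.*

This bound on $\delta$ is always below $1$. It is $0$ if the rate cannot exceed $W$ at time $\tau$.

## 4 Protocols for Spiteful Parties

In $\Pi_4$, the borrower can destroy a correct claim at a cost of at most $\epsilon$. To defend against this, we first study the division of the coins on its own. Any loan protocol faces this task after a default or liquidation, when no fiat is in escrow.

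**Definition 3.** Let a contract hold $Y$ coins, and let the lender's share $c$ lie in $[u,v]\subseteq[0,Y]$, where $W=v-u>0$.

A *settlement scheme* is a game tree of bounded depth for the two parties, with perfect information and no chance moves. Each leaf specifies nonnegative payouts to the lender, the borrower and the arbiter, and the rest of the $Y$ coins is burned. The tree and these payouts do not depend on $c$. The arbiter may pass its payout on to the parties, in a way that depends on $c$ and the leaf.

The scheme has *$k$ rounds* if every play splits into at most $k$ blocks of consecutive moves by one party. It is *$\lambda$-robust* if, for each $c$, one pure profile $\sigma^c$ yields the division $(c,Y-c)$ and is an SPE for all $\mu_L,\mu_B\in[0,\lambda]$. We call $\sigma^c$ honest. The scheme is *strictly* $\lambda$-robust if $\sigma^c$ is always the only SPE.

Within a scheme, party $i$ ranks outcomes by its *score*: its own coins minus $\mu_i$ times its opponent's coins.

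### 4.1 Using a Chain of Votes to Divide the Collateral

We let the parties take turns voting on whether the lender's claim is justified. Both are fined whenever two consecutive votes differ. The fines shrink along the chain, and the arbiter enforces only the last one.

#### 4.1.1 Protocol Details

Fix $\lambda\in(0,1)$, $k\ge1$ and a number $\rho>1$ close to $1$. Define

$$w_{-1}=-1,\qquad w_0=1,\qquad w_{n+1}=\tfrac2\lambda w_n-w_{n-1}\quad(n\ge0),$$

$$F_j=\frac{w_{k-j}}{N_k},\qquad G_j=\frac{w_{k-j-1}}{N_k}\qquad(1\le j\le k).$$

The lender moves in odd rounds and the borrower in even rounds.

**Claim.** In round 1 the lender claims $z\in[u,v]$. Put $s=z-u$. If $s=0$, the contract pays $(u,Y-u)$ and stops. Otherwise the claim counts as the vote $b_1=1$.

**Votes.** In each round $j=2,\dots,k$, the mover casts a vote $b_j\in\{0,1\}$. The *true vote* is $b^*=1$ if $z\le c$ and $b^*=0$ otherwise.

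**Payout.** The contract starts from the division $(z,Y-z)$.

- For each $j<k$ with $b_j\ne b_{j+1}$, it burns $s\rho^jF_j$ coins of the mover of round $j$ and $s\rho^jG_j$ coins of the other party.
- It pays $s\rho^kF_k$ coins of the last mover to the arbiter. The arbiter returns them if $b_k=b^*$ and gives them to the other party otherwise.

#### 4.1.2 Protocol Security

The honest strategy is to claim $c$ and to cast the true vote in every later round. Put

$$A_k=\frac{W}{N_k},\qquad E_k=\frac{W-A_k}{1-\lambda}.$$

**Theorem 4.** *Let $\lambda\in(0,1)$, $k\ge1$ and $\eta>0$. Suppose that the margins $u$ and $Y-v$ both exceed $\lambda E_k$. For $\rho>1$ close enough to $1$, the chain of votes is a strictly $\lambda$-robust $k$-round scheme. Its custody is at most $A_k+\eta$, and each party's exposure is at most $E_k+\eta$.*

The custody, the exposure and the margins all have matching lower bounds.

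**Theorem 5.** *Let $\lambda\in[0,1)$, and consider any $\lambda$-robust settlement scheme with custody $A$.*

1. *If $\lambda>0$ and the scheme has $k$ rounds, then $A\ge W/N_k$.*
2. *Each party's exposure is at least $\frac{W-A}{1-\lambda}$, and both $u$ and $Y-v$ are at least $\lambda\frac{W-A}{1-\lambda}$.*
3. *If the contract never burns coins, then $A\ge W$.*

The proofs are in Appendices B and C. For fixed $\lambda>0$, they show that custody $A<W$ requires $\ln(W/A)/\theta+O(1)$ rounds, and that this many suffice given the margins. Here $e^\theta=(1+\sqrt{1-\lambda^2})/\lambda$.

Part 3 is consistent with the price restriction of $\Pi_3$. That contract burns nothing and has custody $2\epsilon$, and its two thresholds are the rates $r_0-\epsilon$ and $r_0+\epsilon$.

### 4.2 From Settlement to Loans

#### 4.2.1 Protocol Details

**Arbitrary prices ($\Pi_5$).** The lender adds a bond of $\lambda y$ coins to the contract. We set $Y=(1+\lambda)y$ and $[u,v]=[\lambda y,y]$, so that $W=(1-\lambda)y$. The protocol follows $\Pi_4$ with this $W$, except that the chain of votes replaces the claim and objection in steps 2 and 3. The lender's share is $u$ plus the amount in (1). The claim $z=u$ acts as the opening and makes the arbiter forward any deposit. After any other claim the deposit is returned.

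**Bounded price moves ($\Pi_6$).** Suppose that $r_t/r_{t-1}\in[1/\gamma,\gamma]$ always holds, for some $\gamma\ge1$. There is no bond, so $Y=y$. In period $t$ the contract uses the interval

$$[u_t,v_t]=\big[(1-\varphi)r_{t-1}/\gamma,\ (1+\varphi)\gamma r_{t-1}\big],$$

of width $W_t$. We call this interval *admissible* if $y-v_t\ge\lambda W_t/(1-\lambda)$.

- *Renewal.* Once $r_t$ is revealed, suppose that $t<T$ and the next interval is admissible. The lender and then the borrower may sign it. The renewal also needs the arbiter's countersignature, which is given only to the correct interval. A refusal by the lender is a premature call. Without a renewal, the loan closes under $[u_t,v_t]$.
- *Closing.* Unless there was a premature call, the borrower may deposit $1$. The lender then either opens, as in $\Pi_4$, or starts the chain of votes, in which case any deposit is returned. The lender's share is $(1-\varphi)r_t$ after a premature call or a deposit, and $(1+\varphi)r_t$ otherwise.

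#### 4.2.2 Protocol Security

In an honest closing phase, the borrower deposits when allowed, the lender opens after a deposit, and all other claims and all votes are truthful. An honest lender also never calls prematurely. Both theorems below hold for every $\lambda\in(0,1)$, $k\ge1$ and $\eta>0$, with $\rho$ close enough to $1$. They are proved in Appendix D.

**Theorem 6.** *For $\lambda$-spiteful parties and every price tree, honest play is the unique SPE of every closing phase of $\Pi_5$. The custody is at most $(1-\lambda)y/N_k+\eta$. Under the standard assumptions, no SPE contains a premature call.*

**Theorem 7.** *Suppose that the rate changes by a factor of at most $\gamma$ per period, that $\lambda(1+\varphi)\gamma^2\le1-\varphi$, and that the first interval is admissible. Put $\kappa=(1+\varphi)\gamma^2-(1-\varphi)$. Then $\Pi_6$ has the following properties.*

1. *For $\lambda$-spiteful parties, honest play is the unique SPE of every closing phase. Without a premature call it gives $V_L=1$ and $V_B=yp-1$.*
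2. *The coins paid to the arbiter are worth at most $\kappa/N_k+\eta$ in fiat.*
3. *Whatever its opponent does, an honest party falls short of the proceeds in part 1 by at most $\kappa/(1-\lambda)$.*
4. *No SPE contains a premature call if the standard assumptions hold, or if the lender is selfish and $U_L$ does not depend on $h$.*

## 5 Discussion and Extensions

### 5.1 Comparison of the Protocols

The table omits the arbitrarily small term $\eta$.

| Protocol | Oracle | Custody | Prices at which closing is honest | Spite covered |
|---|---|---|---|---|
| $\Pi_2$ [9] | yes | all appreciation | all, until liquidation | none |
| $\Pi_3$ [9] | no | $2\epsilon$ | rate within $\epsilon$ of $r_0$ | none |
| $\Pi_4$ | no | $2\epsilon$ | all | none |
| $\Pi_5$ (bond) | no | $(1-\lambda)y/N_k$ | all | up to $\lambda$ |
| $\Pi_6$ (renewals) | no | worth $\kappa/N_k$ | moves by a factor $\le\gamma$ per period | up to $\lambda$ |

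*Example.* Take $\Pi_6$ with $\gamma=1.02$, $\varphi=0.005$, $\lambda=1/2$ and $k=5$. The arbiter handles coins worth less than $0.04\%$ of the principal. A malicious party can cost an honest one at most $10.2\%$ of the principal. Neither figure depends on how far the price drifts over the whole term.

### 5.2 Extensions and Limitations

*Imperfect renegotiation.* Suppose that, after the last vote, the parties manage with probability $\pi<1$ to rescue the coins due to be burned and split them equally. A selfish, risk-neutral party with $x$ coins, whose opponent has $x'$, then expects $x+\frac\pi2(Y-x-x')$. It therefore acts with spite $\pi/(2-\pi)$, and Theorem 4 applies whenever $\lambda$ is at least this value.

*Scope.* The lower bounds concern the schemes of Definition 3. We do not treat sealed simultaneous moves, honest strategies that depend on the level of spite, or extra fiat pledged to the arbiter. Our protocols need the parties and the arbiter to agree on a reference price. As in [9], the arbiter is still trusted with the fiat in transit.

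## 6 Conclusion

With an honest arbiter and a contract that can burn coins, small custody is compatible with honest play at every exchange rate. Two rounds suffice for selfish parties. For spiteful parties with adequate margins, the optimal custody of a $k$-round settlement scheme is $W/N_k$. It remains open how this trade-off changes when the parties observe the price with noise.

## A Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** We solve the game from its last move.

*Step 3.* Accepting a claim $z>0$ leaves the borrower $y-z$ coins. Objecting leaves $y-z+g$ if $z>c$, and $y-z-g$ otherwise. Since $g>0$, in every SPE the borrower objects exactly when $z>c$. The lender therefore gets $z$ coins from a claim $z\le c$ and nothing from a larger claim.

*Step 2.* After a deposit, opening gives the lender $1$, while any other claim gives at most $cp=1-\varphi$. So the lender opens. Without a deposit and with $c>0$, the unique best claim is $c$. The case $c=0$ arises only after a premature call. Then every claim gives $V_L=0$, so opening is optimal.

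*Step 1.* A deposit is allowed only when $Wp>1$. It gives the borrower $yp-1$. Not depositing gives $yp-\min\{1+\varphi,Wp\}$, which is strictly less. So the borrower deposits, and $V_L=1$. If $Wp\le1$ and there was no premature call, then $c=W$ and $V_L=Wp$. Hence every closing phase not caused by a premature call has a unique SPE. It is honest and has the stated proceeds.

*Calls.* A premature call gives the lender the constant utility $U_L(\cdot,0)$. If the lender instead never calls again, every outcome has $V_L=\min\{1,Wp\}>0$ and hence strictly greater utility. So no SPE has a premature call at any node.

*Existence.* Fix honest play in all closing phases, which we have shown to be an SPE of each. What remains is a finite game of perfect information, and backward induction gives an SPE of it. By the previous paragraph, this SPE is honest.

Coins are burned or paid to the arbiter only after an objection, which does not occur on the equilibrium path. The arbiter then receives $2g\le2\epsilon$. ∎

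**Proof of Corollary 2.** The process $Z_t=\min\{1,Wp_t\}$ is a concave function of a martingale, so it is a supermartingale. Thus $yp_t-Z_t$ is a submartingale. By optional stopping, from any node the lender does best by closing at the earliest permitted time, and the borrower does best by not calling.

The loan gives the lender expected utility $\mathbb E Z_\tau-1=-\mathbb E[\max\{0,1-Wp_\tau\}]\ge-\delta$. It gives the borrower $yp_0-\mathbb E Z_\tau-1=1-\mathbb E Z_\tau\ge0\ge-\delta$. So neither gains by declining the loan. ∎

## B Proof of Theorem 4

*Preliminaries.* We have $w_{n+1}-w_n=(\frac2\lambda-2)w_n+(w_n-w_{n-1})$. By induction, $w_n$ is increasing and $w_n\ge1$ for $n\ge0$.

Put $q_n=w_n-\lambda w_{n-1}$ for $n\ge0$. Both $q_n$ and $N_n$ satisfy the same recurrence as $w_n$. Moreover $N_0=N_1=1$ and $N_2=\frac2\lambda-1$, while $q_0=1+\lambda$ and $q_1=(1+\lambda)(\frac2\lambda-1)$. Therefore

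$$q_{n}=(1+\lambda)N_{n+1}\ge1+\lambda\qquad(n\ge0).\tag{2}$$

The recurrence and (2) give

$$G_{j-1}+F_j=\lambda(F_{j-1}+G_j)>0\quad(2\le j\le k),\qquad F_1-\lambda G_1=1+\lambda.\tag{3}$$

Set $b_{k+1}=b^*$. Since $G_k=-F_k$, the arbiter's decision has the same form as the other fines. For every $j\le k$ with $b_j\ne b_{j+1}$, the mover of round $j$ loses $s\rho^jF_j$ coins and the other party loses $s\rho^jG_j$.

*Incentives.* For a spite level $\mu\in[0,\lambda]$, put

$$\alpha_j=F_j-\mu G_j,\qquad \beta_j=G_j-\mu F_j .$$

Fine $j$ lowers the score of a party with spite $\mu$ by $s\rho^j\alpha_j$ if it moved in round $j$, and by $s\rho^j\beta_j$ otherwise. We claim that

$$\alpha_j>0\ \text{ and }\ |\beta_{j-1}|\le\alpha_j\quad(2\le j\le k),\qquad \alpha_1\ge1+\mu.\tag{4}$$

Since $\alpha_j$ and $\beta_j$ are affine in $\mu$, it suffices to check the endpoints.

- At $\mu=0$, we have $\beta_{j-1}=G_{j-1}=F_j=\alpha_j>0$. Also $|w_{k-2}|\le w_{k-1}$ gives $q_{k-1}\le(1+\lambda)w_{k-1}$, so $\alpha_1=w_{k-1}/N_k\ge1$ by (2).
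- At $\mu=\lambda$, (3) gives $-\beta_{j-1}=\alpha_j=q_{k-j}/N_k>0$ and $\alpha_1=1+\lambda$.

Consider a round $j\ge2$, and assume that all later votes are true whatever happens now. The vote $b_j$ affects only fines $j-1$ and $j$. Changing it from true to false incurs fine $j$ and switches fine $j-1$ on or off. The mover's score therefore falls by at least

$$s\big(\rho^j\alpha_j-\rho^{j-1}|\beta_{j-1}|\big),$$

which is positive by (4). By downward induction on $j$, every SPE has true votes in rounds $2,\dots,k$ after every history.

In round 1, a claim $z\le c$ causes no fine and gives the lender the score $(1+\mu)z-\mu Y$. Among these claims, $z=c$ is strictly best. A claim $z>c$ causes fine 1 only, and gives

$$(1+\mu)z-\mu Y-s\rho\alpha_1<(1+\mu)(z-s)-\mu Y\le(1+\mu)c-\mu Y,$$

because $z-s=u\le c$. So the honest profile is the unique SPE.

*Total fines.* We compute the remaining quantities at $\rho=1$. Put

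$$P=\sum_{\substack{2\le j\le k\\ j\text{ even}}}(F_{j-1}+G_j),\qquad Q=\sum_{\substack{3\le j\le k\\ j\text{ odd}}}(F_{j-1}+G_j).$$

By (3), a false vote in round $j\ge2$ between two true votes costs the other party $s(F_{j-1}+G_j)>0$. It costs the voter $\lambda$ times as much.

Consider the *alternating play*, in which the lender always votes $1$ and the borrower always votes $0$.

- If $b^*=1$, the lender loses $sP$ and the borrower loses $s\lambda P$.
- If $b^*=0$, the lender loses $s(F_1+\lambda Q)$ and the borrower loses $s(G_1+Q)$.

The two cases differ only in the arbiter's $sF_k$ coins, which go to the lender in the first case and to the borrower in the second. Hence

$$F_1+\lambda Q=P+F_k,\qquad G_1+Q=\lambda P-F_k .$$

Subtracting $\lambda$ times the second equation from the first and using (3) gives $1+\lambda=(1-\lambda^2)P+(1+\lambda)F_k$. Since $F_k=1/N_k$, we obtain

$$P=\frac{1-F_k}{1-\lambda}=\frac{E_k}{W},\qquad P+F_k=1+\lambda P,\qquad 1+G_1+Q=P.\tag{5}$$

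*Payouts are nonnegative.* For $j<k$, both $F_j$ and $G_j$ are positive. So the contract deducts the most in the alternating play. There its deduction from a party equals that party's loss when the arbiter's coins go to its opponent. By (5) and $s\le W$, the contract pays the lender at least

$$z-s(P+F_k)=u-s\lambda P\ge u-\lambda E_k>0 .$$

It pays the borrower at least $Y-z-s\lambda P\ge Y-v-\lambda E_k>0$.

*Exposure.* An honest lender claims $c$. Every false vote of the borrower then lies between two true votes, so the lender loses at most $sP\le E_k$.

Now let the borrower be honest. If $z>c$, its loss from the share $Y-c$ is at most

$$(z-c)+s(G_1+Q)\le s(1+G_1+Q)=sP\le E_k .$$

If $z\le c$, its loss is at most $sQ$. This is at most $sP$ by (5), because $G_1\ge-1$.

*Choice of $\rho$.* Passing from $\rho=1$ to $\rho>1$ changes each payout in each play by at most $W(\rho^k-1)\sum_j(F_j+|G_j|)$. The custody is $\rho^kW/N_k$. So for $\rho$ close enough to $1$, all payouts stay nonnegative and both bounds of the theorem hold. ∎

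## C Proof of Theorem 5

We use only the two shares $c=u$ and $c=v$.

**Part 1.** For a node $x$, let $O^c(x)\in\mathbb R^2$ be the final coins of the two parties when the share is $c$ and $\sigma^c$ is played from $x$. Put $d(x)=O^v(x)-O^u(x)$, with coordinates $d_L(x)$ and $d_B(x)$.

Say that $x$ has *type* $(i,m)$, for $m\ge1$, if every play from $x$ splits into $m$ possibly empty blocks of moves that belong alternately to $i$ and $-i$, starting with $i$. We claim that every node of type $(i,m)$ satisfies

$$|d_i(x)|\le Aw_{m-1},\qquad |d_i(x)-\lambda d_{-i}(x)|\le Aq_{m-1},\tag{6}$$

with $q_n$ as in Appendix B. We use induction on $m$ and, for fixed $m$, on the height of $x$.

*Case 1: $x$ is a leaf.* Only the arbiter's coins depend on $c$, so $|d_L(x)|\le A$ and $|d_B(x)|\le A$. Then (6) follows from $w_{m-1}\ge1$ and $q_{m-1}\ge1+\lambda$.

*Case 2: party $i$ moves at $x$.* Let $x^u$ and $x^v$ be the children chosen by $\sigma^u$ and $\sigma^v$. Both have type $(i,m)$. Let $f$ be the score of party $i$ for $\mu_i=0$ or for $\mu_i=\lambda$. In either case $f$ is linear, and subgame perfection gives

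$$f(O^v(x))=f(O^v(x^v))\ge f(O^v(x^u)),$$

$$f(O^u(x))=f(O^u(x^u))\ge f(O^u(x^v)).$$

Hence $f(d(x^u))\le f(d(x))\le f(d(x^v))$. Both bounds in (6) therefore pass from the children to $x$.

*Case 3: party $-i$ moves at $x$.* The first block is empty on every play, so $m\ge2$ and $x$ has type $(-i,m-1)$. Write $e=d_{-i}-\lambda d_i$. By induction, $|d_{-i}|\le Aw_{m-2}$ and $|e|\le Aq_{m-2}$. We have

$$d_i=\frac{d_{-i}-e}{\lambda},\qquad d_i-\lambda d_{-i}=\Big(\frac1\lambda-\lambda\Big)d_{-i}-\frac e\lambda .$$

The recurrence gives $(w_{m-2}+q_{m-2})/\lambda=w_{m-1}$. Hence $|d_i|\le Aw_{m-1}$, and

$$|d_i-\lambda d_{-i}|\le A(w_{m-1}-\lambda w_{m-2})=Aq_{m-1}.$$

This proves (6).

The root has type $(i,k)$ for some $i$, and at the root $(d_L,d_B)=(W,-W)$. By (6) and (2), $(1+\lambda)W\le Aq_{k-1}=A(1+\lambda)N_k$.

**Part 2.** Consider the leaf reached when the lender follows $\sigma^v$ and the borrower follows $\sigma^u$. Let $(L_c,B_c)$ be the final coins at this leaf when the share is $c$. Then $|L_u-L_v|\le A$ and $|B_u-B_v|\le A$.

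When $c=v$, the lender is honest in this play and loses $e_L=v-L_v$. When $c=u$, the borrower is honest and loses $e_B=Y-u-B_u$.

When $c=u$, the same play is a unilateral deviation by the lender. It cannot be profitable at spite $\lambda$, so $L_u-\lambda B_u\le u-\lambda(Y-u)$. The same reasoning applies to the borrower when $c=v$. Rearranging the two inequalities gives

$$L_u\le u-\lambda e_B,\qquad B_v\le Y-v-\lambda e_L.\tag{7}$$

We also have $L_u\ge v-e_L-A$ and $B_v\ge Y-u-e_B-A$. Together with (7), these yield

$$e_L\ge W-A+\lambda e_B,\qquad e_B\ge W-A+\lambda e_L .$$

Substituting each inequality into the other gives $e_L,e_B\ge(W-A)/(1-\lambda)$. Since $L_u,B_v\ge0$, the bounds on $u$ and $Y-v$ follow from (7).

**Part 3.** A $\lambda$-robust scheme is also $0$-robust, so (7) gives $L_u\le u$ and $B_v\le Y-v$. At this leaf the contract therefore pays the two parties at most $u+Y-v=Y-W$ in total. If nothing is burned, the arbiter receives at least $W$. ∎

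## D Proofs of Theorems 6 and 7

*The chain of votes applies.* Note that $E_k<W/(1-\lambda)$. So Theorem 4 applies whenever both margins are at least $\lambda W/(1-\lambda)$. For $\rho$ close to $1$, the exposure is then at most $W/(1-\lambda)$.

In $\Pi_5$, both margins equal $\lambda y=\lambda W/(1-\lambda)$, and the share lies in $[u,v]$ by (1).

In $\Pi_6$, the hypothesis on $\lambda$ says that $u_t\ge\lambda v_t$, which is equivalent to $u_t\ge\lambda W_t/(1-\lambda)$. The other margin is large enough because every interval in use is admissible. Both possible shares $(1\pm\varphi)r_t$ lie in $[u_t,v_t]$ by the bound on price moves. The price tree is finite, so one value of $\rho$ serves for all intervals.

*Closing phases.* By Theorem 4, once the chain is started all votes are true, and the truthful claim is strictly best among the claims that start it. Each remaining comparison is between two outcomes with $V_L+V_B=Yp$. Between such outcomes, a party with any spite level strictly prefers the one with larger proceeds for itself.

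After a deposit, opening gives the lender $\varphi$ more than the truthful claim, so the lender opens. Without a deposit, opening in $\Pi_5$ is simply the claim $u$, which Theorem 4 covers. In $\Pi_6$ it gives the lender nothing, whereas its share is positive. So without a deposit the lender claims truthfully.

When a deposit is allowed, making it saves the borrower $\min\{1+\varphi,Wp\}-1>0$ in $\Pi_5$ and $\varphi>0$ in $\Pi_6$. So the borrower deposits.

Honest play is thus the unique SPE of each closing phase. The lender's proceeds $V_L$ are as follows, and $V_B=Yp-V_L$.

| | No premature call | Premature call |
|---|---|---|
| $\Pi_5$ | $\lambda yp+\min\{1,Wp\}$ | $\lambda yp$ |
| $\Pi_6$ | $1$ | $1-\varphi$ |

*Premature calls.* Let the standard assumptions hold, and consider a decision of the lender in period $t$. By optional stopping, the expected closing price is $p_t$ under any rule for calling. The lender's expected utility is therefore

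$$(1+\mu_L)\,\mathbb E V_L-\mu_LYp_t-1 .$$

By the table, never calling gives a strictly larger $\mathbb E V_L$ than a premature call, in both protocols. In $\Pi_6$, a selfish lender whose utility does not depend on $h$ simply compares a sure $1$ with a sure $1-\varphi$. This gives the statements about premature calls.

*Custody and worst-case loss.* The custody bound for $\Pi_5$ is that of Theorem 4. In $\Pi_6$ we have $p_tr_{t-1}\le\gamma$, so $p_tW_t\le\kappa$. This gives part 2 of Theorem 7.

For part 3, an honest party either sees the contract opened or goes through the chain of votes. If the contract is opened, the party receives at least the proceeds in part 1, since an honest lender opens only after a deposit. In the chain, an honest lender has the share $(1+\varphi)r_t$, which is worth more than $1$. An honest borrower has the share $y-(1-\varphi)r_t$, which is worth more than $yp_t-1$. Either party loses at most $W_t/(1-\lambda)$ coins from its share, and these are worth at most $\kappa/(1-\lambda)$. ∎
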